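# DEPENDENCE MEASURES THAT CAN CONDITION ON EITHER VARIABLE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Many dependence measures average a discrepancy between the conditional and marginal distributions of one variable. We determine which of them can also be obtained by conditioning in the opposite direction. Suppose the marginals have no atoms, and the discrepancies are convex, lower semicontinuous, and finite at density ratios bounded away from zero and infinity. Then, the two directions rank joint distributions alike only if the measure is a $\phi$-divergence from independence. If they agree within a factor $K$, the measure is within a factor $K^3$ of such a divergence, in any dimension. Under a uniform continuity condition, and for density ratios bounded away from zero and infinity, we also classify the reversible measures that compare several conditional distributions at once. Finally, for continuous concave entropies on finitely supported distributions, every universal inequality between the entropy reductions in the two directions passes through a multiple of Shannon's mutual information.

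*Key words and phrases:* Characteristic function, conditional distribution, independence, mutual information, $\phi$-divergence.

## 1 Introduction

Dependence between random vectors $X$ and $Y$ is commonly measured in one of two ways. The first compares the joint distribution with the product of its marginals, as in the distance covariance of Székely, Rizzo, and Bakirov (2007). The second compares the distribution of $X$ given $Y$ with that of $X$, and averages over $Y$. Dette, Siburg, and Stoimenov (2013) and Chatterjee (2021) make this comparison using distribution functions. Yin and Yuan (2020) use characteristic functions, Deb, Ghosal, and Sen (2020) use kernels, and Wiesel (2022) uses optimal transport. Borgonovo et al. (2025) study the role of convexity in such constructions.

Yin and Yuan (2020) call these two kinds of measures *correlation-type* and *conditional-type*. They observe that a density-based measure can be of both types, and can condition on either variable. Indeed, for a $\phi$-divergence $D_\phi$,

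$$
D_\phi(P_{X,Y},P_X\otimes P_Y)=\mathrm E\,D_\phi(P_{X|Y},P_X)=\mathrm E\,D_\phi(P_{Y|X},P_Y). \tag{1}
$$

Their aim is a comparable class that avoids densities, which they form by combining distance covariance with their expected conditional difference (ECD). However, the three terms in (1) then become three different measures. This leaves open whether a better weight function, kernel, or metric could recover the identity.

We show that the second equality in (1) already characterizes the density-based family. Our setting is that of atomless marginals and convex, lower semicontinuous discrepancies with a mild finiteness property. It suffices that the two directions rank joint distributions in the same order. Approximate agreement gives an approximate conclusion, with constants free of the dimensions and the marginals. Even the requirement that the two directions tend to zero together forces a measure that detects all dependence to control total variation.

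Two further results complete the picture. Some measures compare conditional distributions with each other, as in the between-group form of DISCO (Rizzo and Székely (2010)). Suppose a measure uses $k$ conditional distributions in one direction and $l$ in the other. Under uniform continuity, and for density ratios bounded away from zero and infinity, it must be the mean of a continuous function of an $l\times k$ array of density ratios. For reductions in a continuous concave entropy, which include the ECD, a single inequality over finitely supported distributions singles out Shannon's mutual information.

The usual characterizations of $\phi$-divergences assume some additivity over outcomes, together with invariance or a data processing inequality (Csiszár (2008); Amari (2009)). We assume neither additivity over outcomes nor invariance of the discrepancy. Jiao et al. (2015) characterize the logarithmic loss by a data processing property, and Edwards (1963) characterizes the odds ratio using the two conditional distributions of a $2\times2$ table. The closest idea is that separability in both rows and columns forces additivity, which is classical in aggregation theory (Gorman (1968); Aczél and Maksa (1996)). Those results concern exact separability for arrays whose entries vary freely. Here, the marginals constrain the entries, and we also treat approximate agreement, singular distributions, and higher orders.

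Section 2 gives the characterization and its stability, and Section 3 treats higher orders. Entropy differences are studied in Section 4, and the consequences for testing in Section 5. Section 6 offers closing remarks. The proofs are collected in the Supplementary Material at the end.

## 2 The class of reversible measures

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ have marginal laws $\mu$ and $\nu$. Unless stated otherwise, these are fixed, and $\pi$ ranges over all joint laws with these marginals. Write $\ell$ for the density of the absolutely continuous part of $\pi$ with respect to $\mu\otimes\nu$. For a convex function $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, the *$\phi$-information* is

$$
I_\phi(\pi)=\int\phi(\ell)\,d(\mu\otimes\nu)+\Big(1-\int\ell\,d(\mu\otimes\nu)\Big)\lim_{t\to\infty}\frac{\phi(t)}t ,
$$

where $\phi(0)=\phi(0+)$ and $0\cdot\infty=0$. This is the common value in (1). The choice $\phi(t)=t\log t$ gives the mutual information $I$. We call a law of $X$, $Y$, or $(X,Y)$ *regular* if it has a density, with respect to $\mu$, $\nu$, or $\mu\otimes\nu$, respectively, that is bounded away from zero and infinity.

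**Definition 2.1** *A discrepancy for $X$ is a measurable function $D$ from the laws on $\mathbb R^p$ to $[0,\infty]$, with $D(\mu)=0$. A discrepancy $D'$ for $Y$ is defined likewise. The corresponding conditional-type measures are*

$$
M(\pi)=\mathrm E\,D(P_{X|Y}),\qquad N(\pi)=\mathrm E\,D'(P_{Y|X}). \tag{2}
$$

The two discrepancies need not be related. They may depend on the marginals in any way, so normalizing constants and rank transformations are allowed.

*Condition $A_1$:* The functions $D$ and $D'$ are convex, lower semicontinuous under weak convergence, and finite at regular laws.

This condition holds for $\phi$-divergences, for Chatterjee's measure with a continuous marginal, for measures based on bounded continuous kernels, and for the Wasserstein correlation under a first moment. It also covers the ECD,

$$
\mathcal C_w^2(X|Y)=\mathrm E\int|f_{X|Y}(t)-f_X(t)|^2w(t)\,dt,
$$

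where $f$ denotes a characteristic function and $w\ge0$ is a weight. If $0<\mathcal C_w^2(X|X)<\infty$, then both $\mathcal C_w^2$ and the index $R_c^2(X|Y)=\mathcal C_w^2(X|Y)/\mathcal C_w^2(X|X)$ satisfy the condition.

**Theorem 2.1** *Suppose $\mu$ and $\nu$ have no atoms, and Condition $A_1$ holds. The following are equivalent:*

1. *For all $\pi$ and $\pi'$, $M(\pi)\le M(\pi')$ iff $N(\pi)\le N(\pi')$.*
2. *There are a convex $\phi$ with $\phi(1)=0$ and a constant $c>0$ such that $M=cN=I_\phi$.*

*In particular, $M=N$ iff both equal the same $\phi$-information.*

Thus, taking a square root or any other strictly increasing transformation produces no further reversible measures. The theorem requires agreement for only one pair of marginals. Agreement for all pairs gives more.

**Corollary 2.1** *Suppose a discrepancy $D$ is assigned to each $\mu$, independently of $\nu$, and a discrepancy $D'$ to each $\nu$, independently of $\mu$. Suppose Condition $A_1$ holds for atomless marginals. If $M=N$ for every joint law on $\mathbb R^p\times\mathbb R^q$, then a single convex $\phi$ gives $M=N=I_\phi$ for every joint law, including those with discrete or mixed marginals.*

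In practice, one might accept two directions that merely have the same order of magnitude. The next result shows that this gives essentially the same class.

**Theorem 2.2** *(Stability) Suppose $\mu$ and $\nu$ have no atoms, and Condition $A_1$ holds. If $K\ge1$ and $K^{-1}N\le M\le KN$ for all $\pi$, then there is a convex $\phi$ with $\phi(1)=0$ such that*

$$
K^{-3}I_\phi(\pi)\le M(\pi)\le K^3I_\phi(\pi),\quad\text{for all }\pi .
$$

Conversely, if $M$ is within a factor $K$ of some $I_\phi$, then (1) supplies a measure $N$ within that factor. Hence, a measure can be reversed up to a constant exactly when it is a $\phi$-information up to a constant.

## 3 Measures of higher order

We now allow a discrepancy to involve several conditional distributions. Convexity is not assumed in this section.

### 3.1 Categorical variables

Suppose $X$ and $Y$ take finitely many values, with fixed positive marginal probabilities. A column of the joint probability table then specifies a conditional law of $X$, and a row specifies one of $Y$.

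**Theorem 3.1** *Let $F$ be a real function on the strictly positive tables with these marginals. Suppose $F$ is a sum of continuous functions, each depending on at most $k$ columns. Suppose it is also a sum of continuous functions, each depending on at most $l$ rows. Then, $F$ is a sum of functions, each depending only on a subtable with at most $l$ rows and $k$ columns.*

The terms may differ from one set of categories to another, and the numbers of categories are arbitrary.

### 3.2 Continuous variables

Let $X_1,\dots,X_l\sim\mu$ and $Y_1,\dots,Y_k\sim\nu$ be mutually independent.

**Definition 3.1** *A measure of order $k$ for $X$ given $Y$, and a measure of order $l$ for $Y$ given $X$, have the respective forms*

$$
\mathrm E\,D(P_{X|Y=Y_1},\dots,P_{X|Y=Y_k}),\qquad \mathrm E\,D'(P_{Y|X=X_1},\dots,P_{Y|X=X_l}), \tag{3}
$$

*where $D$ and $D'$ are real functions of regular laws.*

For example, the measures of Ansari et al. (2023) have order two.

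*Condition $A_2$:* For each $B>1$, the functions $D$ and $D'$ are uniformly continuous in total variation on the laws whose density ratios lie in $[1/B,B]$.

**Theorem 3.2** *Suppose $\mu$ and $\nu$ have no atoms. A function $F$ of the regular joint laws has both representations in (3), with Condition $A_2$, iff there is a continuous function $\Phi:(0,\infty)^{l\times k}\to\mathbb R$ such that*

$$
F(\pi)=\mathrm E\,\Phi\big[\{\ell(X_r,Y_s)\}_{r\le l,\,s\le k}\big],\quad\text{for every regular }\pi. \tag{4}
$$

Higher orders do give new reversible measures. One example, with $k=l=2$, is $\mathrm E\prod_{r,s\le2}\{\ell(X_r,Y_s)-1\}$, the sum of the fourth powers of the nonlinear canonical correlations. However, (4) involves only the density ratio. Thus, at no finite order can a reversible measure of this kind use the distances between values of $X$ or of $Y$.

## 4 Entropy differences and their properties

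In this section, the marginals are allowed to vary. Let $X$ and $Y$ take values in arbitrary sets, each with at least two points. An *entropy* is a real concave function of the finitely supported laws that is continuous on the laws supported by each finite set. Following DeGroot (1962), two entropies define

$$
G_1(X|Y)=\mathcal H_1(P_X)-\mathrm E\,\mathcal H_1(P_{X|Y}),\qquad G_2(Y|X)=\mathcal H_2(P_Y)-\mathrm E\,\mathcal H_2(P_{Y|X}).
$$

The reduction in the Bayes risk of a prediction problem with bounded loss has this form. In an inverse regression, one would like to bound the gain in one direction using a quantity computed in the other. The following theorem describes all such bounds.

**Theorem 4.1** *The inequality $G_1(X|Y)\le G_2(Y|X)$ holds for all finitely supported joint laws iff there is a constant $c\ge0$ such that, for all these laws,*

$$
G_1(X|Y)\le c\,I(X;Y)\le G_2(Y|X).
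$$

Taking $\mathcal H_2=K\mathcal H_1$ gives a stability result with no loss in the constant.

**Corollary 4.1** *Let $X$ and $Y$ take values in the same set, let $G$ be an entropy difference, and let $K\ge1$. Over the finitely supported joint laws, $G(X|Y)\le K\,G(Y|X)$ always holds iff $cI\le G\le KcI$, for some $c\ge0$.*

The case $K=1$ is a form of the classical characterization of Shannon's entropy by its chain rule (Aczél and Daróczy (1975); Baudot and Bennequin (2015)). The contribution here is the one-sided statement and the case $K>1$.

### 4.1 Characteristic function-based measures

If $\int\min(1,|t|^2)w(t)\,dt<\infty$, the ECD is the entropy difference for $\mathcal H(P)=\int(1-|f_P|^2)w$. No choice of weight relates its two directions.

**Proposition 4.1** *For weights satisfying this integrability condition, the following hold.*

1. *If $G$ is an entropy difference and $G(Y|X)\le\mathcal C_w^2(X|Y)$ for all finitely supported joint laws, then $G=0$.*
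2. *Suppose $\mu$ and $\nu$ have no atoms, and $\mathcal C^2(X|X)$ and $\mathcal C^2(Y|Y)$ are finite and positive. For any $a,b\in[0,1]$, there are joint laws with these marginals that converge weakly to $\mu\otimes\nu$, and along which $R_c(X|Y)\to a$ and $R_c(Y|X)\to b$.*

Part 2 uses a fine-scale rearrangement, in the spirit of Kimeldorf and Sampson (1978).

## 5 Testing independence

A test is concerned with whether a measure is near zero. This suggests a much weaker form of reversibility.

**Theorem 5.1** *Suppose $\mu$ and $\nu$ have no atoms, Condition $A_1$ holds, and $M(\pi)>0$ for every $\pi\ne\mu\otimes\nu$. Suppose also that $M(\pi_j)\to0$ iff $N(\pi_j)\to0$. Then, the following hold.*

1. *If $M(\pi_j)\to0$, then $\pi_j\to\mu\otimes\nu$ in total variation.*
2. *Divide the range of $Y$ into two slices of equal probability. There is a $\delta>0$ such that, at every sample size, every test of independence has infimum power at most its size over the laws for which $M\ge\delta$ and $X$ depends on $Y$ only through its slice.*

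Part 2 concerns an ordinary two-sample problem. There, the slicing estimator of $\mathcal C_w$ with an integrable weight has error $O_P(n^{-1/2})$ uniformly over all distributions, because an empirical characteristic function has variance at most the reciprocal of the sample size. Under the assumptions of Theorem 5.1, asymmetry is therefore necessary for this uniform accuracy.

## 6 Conclusion

Under the stated conditions, the ability to condition on either variable characterizes density-based measures. At order one, these are the $\phi$-informations, and among entropy differences only multiples of mutual information remain.

We do not know whether the exponent in Theorem 2.2 is optimal. Theorem 3.2 is proved only for regular joint laws and exact agreement. Its extension to singular laws, and a corresponding stability theorem, remain open.

## Supplementary Material

### S1 Tables and a comparison lemma

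Because $\mu$ and $\nu$ have no atoms, there are Borel maps $u$ and $v$, one-to-one outside null sets, that make $u(X)$ and $v(Y)$ uniform on $[0,1)$. Cutting $[0,1)$ into $H$ equal intervals divides each variable into $H$ slices.

A *table of size $H$* is a strictly positive $H\times H$ matrix $L$ whose rows and columns all have mean one. We identify it with the joint law that has $\ell=L_{ij}$ when $X$ is in slice $i$ and $Y$ is in slice $j$. It is then also a table of any size divisible by $H$. Identifying vectors with step densities, we have

$$
M(L)=\frac1H\sum_jD(L_{\cdot j}),\qquad N(L)=\frac1H\sum_iD'(L_{i\cdot}),\qquad I_\phi(L)=\frac1{H^2}\sum_{i,j}\phi(L_{ij}).
$$

Given $r$ tables of the same size, place them side by side and repeat each row $r$ times consecutively. We call the result their *join*. The values of $M$ and $I_\phi$ at the join are the averages of their values at the $r$ tables. Write $L\preceq L'$ if $I_\phi(L)\le I_\phi(L')$ for all convex $\phi$.

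Let $S_m\pi$ be the law obtained by redrawing $X$ as follows. With probability $1-1/m$, draw it from $\mu$ conditioned on its current slice, out of $2^m$ slices; otherwise, draw it from $\mu$. Let $T_n$ do the same to $Y$. These operations preserve the marginals, and $S_mT_n\pi$ is a table. Under Condition $A_1$,

$$
M(T_n\pi)\le M(\pi),\qquad N(S_m\pi)\le N(\pi), \tag{S.1}
$$

$$
M(\pi)\le\sup_{m,n}M(S_mT_n\pi),\qquad I_\phi(\pi)=\sup_{m,n}I_\phi(S_mT_n\pi). \tag{S.2}
$$

Here, (S.1) is Jensen's inequality. For the first part of (S.2), let $P_n$ be the law of $X$ given the slice of $Y$, out of $2^n$ slices. Then,

$$
M(T_n\pi)=\mathrm E\,D\{(1-1/n)P_n+\mu/n\}.
$$

By martingale convergence, $P_n\to P_{X|Y}$ weakly, almost surely. Lower semicontinuity and Fatou's lemma give $M(\pi)\le\liminf_nM(T_n\pi)$. For fixed $n$, there are finitely many conditional densities under $T_n\pi$, and those under $S_mT_n\pi$ converge to them in $L^1(\mu)$. Hence, $M(T_n\pi)\le\liminf_mM(S_mT_n\pi)$.

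For the second part, a $\phi$-divergence decreases under Markov kernels, and equals the limit of its restrictions to any increasing generating sequence of finite partitions (Liese and Vajda (2006)). On each fixed dyadic partition, the cell probabilities of $S_nT_n\pi$ converge to those of $\pi$. These facts give the stated supremum.

Define the nondecreasing functions

$$
\alpha(t)=\sup\{M(\pi):N(\pi)\le t\},\qquad \beta(t)=\sup\{N(\pi):M(\pi)\le t\},\qquad \gamma=\alpha\circ\beta
$$

on $[0,\infty]$. Thus, $M\le\alpha(N)$ and $N\le\beta(M)$.

**Lemma S.1** *Under Condition $A_1$,*

1. *$M(S_mT_n\pi)\le\gamma(M(\pi))$;*
2. *if $L\preceq L'$, then $M(L)\le\gamma(\gamma(M(L')))$.*

*Proof.* By (S.1),

$$
M(S_mT_n\pi)\le\alpha(N(S_mT_n\pi))\le\alpha(N(T_n\pi))\le\gamma(M(T_n\pi))\le\gamma(M(\pi)).
$$

For part 2, let $L$ and $L'$ have a common size $h$, and regard all tables as having size $H=h^2$. Let $\bar D$ and $\bar D'$ be the averages of $D$ and $D'$ over all permutations of the $H$ coordinates. Let $\bar M$ and $\bar N$ be the corresponding measures. Then, $\bar M$ is the average of $M$ over row permutations, and $\bar N$ is the average of $N$ over column permutations. Both are invariant under permutations of either kind.

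Column permutations do not change $M$, and at least one of them makes $N$ no larger than $\bar N$. Therefore,

$$
M\le\alpha(\bar N),\qquad \bar N\le\beta(M).
$$

Averaging the first inequality over row permutations gives $\bar M\le\alpha(\bar N)$. Symmetrically, $\bar N\le\beta(\bar M)$.

Now, index the rows and columns by pairs, and put

$$
L^\circ_{(i,a),(j,b)}=L_{i,\,j+a},\qquad i,a,j,b\in\mathbb Z_h .
$$

Row $(i,a)$ contains each entry of row $i$ of the original table $h$ times. Every column contains each of the $h^2$ original entries once. Thus, $L^\circ$ is a table, and $\bar N(L^\circ)=\bar N(L)$. Construct $L'^\circ$ in the same way.

Because $L\preceq L'$, a column of $L^\circ$ is majorized by a column of $L'^\circ$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, it is a convex combination of permutations of that column. Since $\bar D$ is convex and symmetric, $\bar M(L^\circ)\le\bar M(L'^\circ)$. Consequently,

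$$
M(L)\le\alpha(\bar N(L^\circ))\le\gamma(\bar M(L^\circ))\le\gamma(\bar M(L'^\circ)),
$$

while

$$
\bar M(L'^\circ)\le\alpha(\bar N(L'^\circ))=\alpha(\bar N(L'))\le\gamma(M(L')).\qquad\square
$$

### S2 Proofs for Section 2

*Proof of Theorem 2.2.* We have $\gamma(t)\le K^2t$. Lemma S.1 gives

$$
M(S_mT_n\pi)\le K^2M(\pi),\qquad L\preceq L'\ \Longrightarrow\ M(L)\le K^4M(L'). \tag{S.3}
$$

The rest of the proof uses the hypothesis only through (S.3). We first find a convex $\phi$ such that

$$
K^{-2}M(L)\le I_\phi(L)\le K^2M(L),\quad\text{for every table }L. \tag{S.4}
$$

Consider a finite set $\mathcal F$ of tables. The vectors $(I_\phi(L))_{L\in\mathcal F}$ form a finitely generated, hence closed, convex cone. This is because, on a finite set of arguments, a convex function is an affine function plus a nonnegative combination of finitely many fixed functions $(t-s)_+$.

Suppose this cone misses the compact box defined by (S.4). Separate the two sets strictly, and split the separating vector into its positive and negative parts. We obtain $a_L,b_L\ge0$ such that

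$$
\sum a_LI_\phi(L)\le\sum b_LI_\phi(L)\ \text{ for all }\phi,\qquad \sum a_LM(L)>K^4\sum b_LM(L).
$$

Because $I_\phi\ge0$, both statements survive if we slightly decrease the $a_L$ and increase the $b_L$ to nonnegative rationals. After scaling, we may take them to be integers.

Form two lists containing $a_L$ and $b_L$ copies, respectively, of each $L$. Equalize their lengths using the table of ones, at which $M$ and $I_\phi$ vanish. The joins of the two lists contradict (S.3).

Hence, some $\phi_{\mathcal F}$ satisfies (S.4) on $\mathcal F$. Subtracting a supporting line at one makes $\phi_{\mathcal F}\ge0$, without changing its information. The net $(\phi_{\mathcal F})$ has a cluster point $\phi$ in the compact space $[0,\infty]^{(0,\infty)}$. This function is convex, vanishes at one, and satisfies (S.4). It is finite, because every $t>0$ is an entry of some circulant table.

Finally, (S.2)–(S.4) give $M(\pi)\le K^2I_\phi(\pi)$ and $I_\phi(\pi)\le K^4M(\pi)$, for every $\pi$. Replace $\phi$ with $\phi/K$. $\square$

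*Proof of Theorem 2.1.* Statement 2 clearly implies statement 1. Under statement 1, $\beta(M(\pi))=N(\pi)$ and $\alpha(N(\pi))=M(\pi)$. Thus, $\gamma$ fixes every value of $M$, and (S.3) holds with $K=1$. The preceding proof gives $M=I_\phi$. By symmetry, $N=I_\psi$, for a convex $\psi$.

If $M=0$ identically, then so is $N$. Otherwise, (S.2) gives a table $L_0$ with $M(L_0)>0$, and then $N(L_0)>0$. Compare the join of $r$ copies of $L$ and $s$ tables of ones with the join of $s$ copies of $L_0$ and $r$ tables of ones. Both measures average over joins, so

$$
rM(L)\le sM(L_0)\iff rN(L)\le sN(L_0),
$$

for all positive integers $r$ and $s$. Hence, $M=cN$ on tables, with $c=M(L_0)/N(L_0)$. By (S.2), this holds for all $\pi$. $\square$

*Proof of Corollary 2.1.* Fix a slicing map for each atomless marginal. The value $M(L)$ does not depend on $\nu$, and $N(L)$ does not depend on $\mu$. Their common value therefore depends on neither. By Theorem 2.1 and (S.2), one $\phi$ serves for all atomless marginals.

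Now, replace $Y$ with a one-to-one Borel encoding of $(Y,W)$ in $\mathbb R^q$, where $W$ is an independent uniform variable. This removes the atoms of $Y$, and changes neither $M$ nor $I_\phi$. Thus, $N=M=I_\phi$ whenever $X$ has no atoms. The same replacement of $X$ changes neither $N$ nor $I_\phi$, which gives the general case. $\square$

### S3 Proofs for Section 3

We use the approximation theorem of Malgrange (Hörmander (1990), Section 7.6): on an open convex subset of Euclidean space, every smooth solution of a finite system $P_j(\partial)g=0$ with constant coefficients is a locally uniform limit of finite sums of exponential-polynomial solutions. The use of differential operators to describe sums of functions of projections follows Diaconis and Shahshahani (1984) and Lin and Pinkus (1993).

*Proof of Theorem 3.1.* Subtract the product table. The domain becomes an open convex set $\Omega\subset V\otimes W$, where $V$ and $W$ are the spaces of zero-sum vectors indexed by the rows and columns, respectively. For sets $I$ of rows and $J$ of columns, let $V_I\subset V^*$ and $W_J\subset W^*$ be spanned by the corresponding coordinate functionals. Throughout, $|I|\le l$ and $|J|\le k$.

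Let $\mathcal P_d$ be the span of the homogeneous polynomials of degree $d$ that depend on at most $k$ columns. Define $\mathcal Q_d$ likewise, using $l$ rows. A homogeneous polynomial has a unique symmetric coefficient tensor, which we regard as an element of $(V^*)^{\otimes d}\otimes(W^*)^{\otimes d}$. For a polynomial in $\mathcal P_d\cap\mathcal Q_d$, this tensor lies in

$$
\Big[(V^*)^{\otimes d}\otimes\sum_JW_J^{\otimes d}\Big]\cap\Big[\sum_IV_I^{\otimes d}\otimes(W^*)^{\otimes d}\Big]=\sum_{I,J}V_I^{\otimes d}\otimes W_J^{\otimes d}.
$$

Therefore, the polynomial is a sum of polynomials in the subtables $I\times J$.

Consider all real homogeneous constant-coefficient operators that, for some $d$, have order $d$ and annihilate $\mathcal P_d$ or $\mathcal Q_d$. By Hilbert's basis theorem, they define the same system as finitely many of them.

Suppose $P(\partial)$ has order $d$ and annihilates $\mathcal P_d$. For a linear form $\xi\in V^*\otimes W_J$, we have $0=P(\partial)\xi^d=d!\,P(\xi)$. Thus, $P$ belongs to the ideal generated by the derivatives in directions that leave the columns in $J$ fixed. It annihilates every smooth function of those columns. The same argument applies to rows.

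Convolve $F$ with a smooth probability density supported in a ball of radius $\varepsilon$. The result is smooth on the convex set of points of $\Omega$ at distance more than $\varepsilon$ from its boundary. It retains both decompositions, and so solves the system. By Malgrange's theorem, after taking real parts, it is a locally uniform limit of real entire solutions.

Because the operators are homogeneous, every homogeneous Taylor component of an entire solution is a solution. Operators of order $d$ are dual to homogeneous polynomials of degree $d$, so the component of degree $d$ lies in $\mathcal P_d\cap\mathcal Q_d$. Letting $\varepsilon\to0$, we find that, on every finite subset of $\Omega$, $F$ is a limit of sums of functions of subtables.

Associate with $z\in\Omega$ the vector of point masses $e(z)=(\delta_{z_{I\times J}})_{I,J}$. Any finite relation $\sum c_ze(z)=0$ is respected by the approximating sums, and hence gives $\sum c_zF(z)=0$. Thus, $e(z)\mapsto F(z)$ extends to a linear functional on the vectors of finitely supported signed measures. Its values at single point masses define the required functions. $\square$

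*Proof of Theorem 3.2.* Given (4), define $D(Q_1,\dots,Q_k)=\mathrm E\,\Phi[\{(dQ_s/d\mu)(X_r)\}_{r,s}]$, and define $D'$ similarly. Fubini's theorem gives (3), and uniform continuity of $\Phi$ on compact sets gives Condition $A_2$.

For the converse, a uniformly continuous function on a bounded convex set is bounded. Condition $A_2$ and Markov's inequality therefore show that $F$ is uniformly continuous in $L^1(\mu\otimes\nu)$ on the ratios taking values in $[1/B,B]$.

*Step 1: A representation on tables.* Apply Theorem 3.1 to the tables of size $H$. The first form in (3) shows that $F$ is invariant under column permutations, and the second shows invariance under row permutations. Average the decomposition over these permutations. This expresses $F$ through sums over at most $l$ distinct rows and $k$ distinct columns.

By inclusion–exclusion, such sums are linear combinations of sums with at most as many unrestricted indices. Hence, (4) holds on tables of size $H$, for some function $\Phi_H$.

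Let $\lambda_L$ be the finitely supported law of the array in (4) under $L$. Finitely many tables have a common size, so $\sum c_L\lambda_L=0$ implies $\sum c_LF(L)=0$. Linear extension gives a single function $\Phi_0$, not necessarily continuous, for which (4) holds on all tables.

*Step 2: Auxiliary tables.* Fix $B\ge2$ and a rational array $x\in[1/B,B]^{l\times k}$, and put $z_{rs}=x_{rs}-1$. Take rational $\varepsilon_r,\eta_s\in(0,1/(2B))$.

Form row groups $r$ and $r^*$ with relative sizes $\varepsilon_r$ and $1$. Form column groups $s$ and $s^*$ with relative sizes $\eta_s$ and $1$. Fill block $(r,s)$ with $x_{rs}$. Fill the other blocks with the values $1/2$ and $3/2$, so that every row and every column within a block has the following mean:

$$
(r^*,s):\ 1-\varepsilon_rz_{rs},\qquad (r,s^*):\ 1-\eta_sz_{rs},\qquad (r^*,s^*):\ 1+\varepsilon_r\eta_sz_{rs}.
$$

All complete rows and columns then have mean one.

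To do this, let $\theta$ denote a prescribed block mean minus $1/2$, and let $\kappa\ge2$ be a common denominator of these numbers. Divide each row group equally among the labels $(i,\xi)\in\mathbb Z_\kappa\times\mathbb Z_\kappa^d$. Divide each column group likewise among labels $(j,\zeta)$. Use the value $3/2$ when the residue of $i+j+\xi\cdot\zeta$, taken in $\{0,\dots,\kappa-1\}$, is less than $\theta\kappa$. All proportions are rational, so this defines a table $L^{(d)}(x)$.

For $l$ independently sampled rows and $k$ independently sampled columns, the $lk$ residues become independent and uniform as $d\to\infty$. Indeed, a nontrivial Fourier coefficient of the array $(\xi_a\cdot\zeta_b)$ is the $d$th power of the probability that a nonzero linear map vanishes at a uniform point of $\mathbb Z_\kappa^l$. This probability is less than one.

Only finitely many entry values occur, so Step 1 shows that

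$$
\Psi(x;\varepsilon,\eta)=\Big\{\sum_r(1+\varepsilon_r)\Big\}^l\Big\{\sum_s(1+\eta_s)\Big\}^k\lim_{d\to\infty}F(L^{(d)}(x))
$$

exists. It is a sum of values of $\Phi_0$, weighted by the relative sizes of the sampled groups and by the probabilities $\theta$ or $1-\theta$ of the individual entries. It is therefore a polynomial in $(\varepsilon,\eta)$, with degree bounded in terms of $k$ and $l$.

For two rational arrays, use a common $\kappa$. The corresponding tables differ in $L^1$ by at most $\max|x_{rs}-x'_{rs}|$. Hence, $\Psi$ is uniformly continuous in $x$ for each fixed $(\varepsilon,\eta)$. By interpolation at finitely many rational points, so is each coefficient of $\Psi$.

*Step 3: A continuous representation.* Let $l!\,k!\,\Phi(x)$ be the coefficient of $\prod_r\varepsilon_r\prod_s\eta_s$ in $\Psi$. This definition does not depend on $B$, and $\Phi$ extends continuously to $(0,\infty)^{l\times k}$.

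In a term of this coefficient, the factor $\varepsilon_r$ comes either from sampling group $r$ or from an entry probability. In the latter case, group $r$ is not sampled. The term is then some $z_{rs}$ times a function that does not involve row $r$ of $x$. For a rational table, it has mean zero in (4), because $\mathrm E\{\ell(X_r,y)-1\}=0$. The same holds if some $\eta_s$ comes from an entry probability.

In all remaining terms, each unstarred group is sampled exactly once. These terms add up to the sum of $\Phi_0$ over the $l!\,k!$ row and column permutations of $x$. Thus, (4) holds with $\Phi$ for every rational table.

Every regular ratio is an $L^1$ limit of rational tables with common positive lower and upper bounds. Both sides of (4) pass to this limit. $\square$

### S4 Proofs for Section 4

*Proof of Theorem 4.1.* Only necessity requires proof. Take nonconstant segments $P_s=P_0+s\sigma$ and $Q_t=Q_0+t\tau$, for $s,t\in[0,1]$, of finitely supported laws of $X$ and $Y$. Put

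$$
g_1(s)=-\mathcal H_1(P_s),\qquad e_1(s)=\sum_xP_s(x)\log P_s(x),
$$

and define $g_2$ and $e_2$ similarly.

The convex function $g_2$ has a second-order expansion at almost every $t\in(0,1)$. Let $c$ be the infimum of $g_2''(t)/e_2''(t)$ over all segments and all such points. Then, $0\le c<\infty$. The distributional second derivative of $g_2$ is at least its absolutely continuous part, so $g_2-ce_2$ is convex on every segment. Jensen's inequality gives $G_2\ge cI$.

Fix one of these points $t$, and put $c'=g_2''(t)/e_2''(t)$. For any $s\in(0,1)$ and small $\varepsilon$, consider the joint law $P_s\otimes Q_t+\varepsilon\,\sigma\otimes\tau$. The variables $a=\sigma(X)/P_s(X)$ and $b=\tau(Y)/Q_t(Y)$ have mean zero and variances $e_1''(s)$ and $e_2''(t)$, respectively. The conditional laws are $P_{s+\varepsilon b}$ and $Q_{t+\varepsilon a}$. The hypothesis gives

$$
\mathrm E\,g_1(s+\varepsilon b)-g_1(s)\le\mathrm E\,g_2(t+\varepsilon a)-g_2(t)=\tfrac12\varepsilon^2c'e_1''(s)e_2''(t)+o(\varepsilon^2).
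$$

Thus, $g=c'e_1-g_1$ satisfies

$$
\liminf_{\varepsilon\to0}\varepsilon^{-2}\{\mathrm E\,g(s+\varepsilon b)-g(s)\}\ge0,\quad\text{for every }s\in(0,1).
$$

For $\eta>0$, the sum of $g(s)+\eta s^2$ and any affine function therefore has no interior local maximum. Because $g$ is continuous, $g(s)+\eta s^2$ is convex. Let $\eta\to0$, and then let $c'\to c$. It follows that $ce_1-g_1$ is convex on every segment, and Jensen's inequality gives $G_1\le cI$. $\square$

*Proof of Proposition 4.1.* For part 1, Theorem 4.1 gives $G\le cI\le\mathcal C_w^2$. Let $X$ take two fixed values with probabilities $\varepsilon$ and $1-\varepsilon$, and let $Y$ determine $X$. Then, $\mathcal C_w^2=O(\varepsilon)$, whereas $I\ge\varepsilon\log(1/\varepsilon)$. Hence, $c=0$.

For part 2, take independent pairs $(U_1,V_1)$ and $(U_2,V_2)$ with uniform marginals. The members of the first pair are equal with probability $a$, and independent otherwise. The second pair is defined likewise, using $b$. Put $X^0=u^{-1}(U_1)$ and $Y^0=v^{-1}(V_2)$, and set

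$$
u(X)=\frac{\lfloor HU_1\rfloor+U_2}{H},\qquad v(Y)=\frac{\lfloor HV_2\rfloor+V_1}{H}.
$$

Then, $X\sim\mu$ and $Y\sim\nu$. Observing $Y$ is equivalent to observing $(\lfloor HV_2\rfloor,V_1)$, so $R_c(X^0|Y)=R_c(X^0|V_1)=a$.

The variables $u(X)$ and $U_1$ are uniform, and differ by at most $1/H$. Approximating bounded measurable functions by continuous ones gives $\mathrm E|e^{it^TX}-e^{it^TX^0}|^2\to0$ as $H\to\infty$. This expectation is at most $4(1-|f_X(t)|^2)$. By the triangle inequality, Jensen's inequality, and dominated convergence,

$$
|\mathcal C_w(X|Y)-\mathcal C_w(X^0|Y)|^2\le\int\mathrm E|e^{it^TX}-e^{it^TX^0}|^2w(t)\,dt\to0.
$$

The other direction is symmetric. The same estimates show that the characteristic function of $(X,Y)$ converges to that of the independent pair $(X^0,Y^0)$. $\square$

### S5 Proof of Theorem 5.1

The assumption gives $\gamma(t)\to0$ as $t\to0$. The total variation distance from independence is $I_\phi$ for $\phi(t)=(1-t)_+$. Suppose it exceeds $\varepsilon\in(0,1)$ at $\pi$. By (S.2), it also does so at some table $L=S_mT_n\pi$.

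For a uniformly chosen entry $Z$ of $L$, and every $t$,

$$
\mathrm E(t-Z)_+\ge\max\{0,\ t-1,\ \varepsilon-(1-t)_+\}\ge\tfrac12(t-1+\varepsilon)_++\tfrac12(t-1-\varepsilon)_+ .
$$

Hence, $L_\varepsilon\preceq L$, where $L_\varepsilon$ is a fixed table of size two with entries $1\pm\varepsilon$. Lemma S.1 gives

$$
0<M(L_\varepsilon)\le\gamma(\gamma(\gamma(M(\pi)))).
$$

Therefore, $M(\pi)$ is bounded below by a positive number that depends on $\varepsilon$, but not on $\pi$. This proves part 1.

For part 2, we use the standard random-sign argument (Ingster (1993)). Let $\tau(Y)=\pm1$ indicate the slice of $Y$. For even $H$, choose signs $\sigma_1,\dots,\sigma_H$ that sum to zero, and let $\ell=1+\sigma_i\tau(Y)$ on slice $i$ of $X$. Every such law is at total variation distance $1/2$ from independence. By part 1, they all satisfy $M\ge\delta$, for some $\delta>0$ free of $H$.

Choose the signs uniformly at random, and fix the sample size $n$. As $H\to\infty$, the observations of $X$ fall in distinct slices with probability tending to one, under both hypotheses. Any $n$ distinct signs converge jointly to independent symmetric signs. Thus, the averaged likelihood ratio converges to one uniformly on this event. The average power of any test converges to its size, which proves the claim. $\square$
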